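\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\lexmax}{lexmax}
\DeclareMathOperator*{\lexmin}{lexmin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On a Bellman Optimality Equation with a Unique Solution\\ for LTL Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear temporal logic (LTL) objectives are often replaced by a surrogate reward with two discount factors. Xuan, Bozkurt, Pajic and Wang showed that, when one factor equals one, the Bellman equation of a fixed policy determines the expected return once its solution is set to zero on the rejecting bottom strongly connected components. That condition refers to the transition graph, and the return only approximates the satisfaction probability. We extend their theorem to optimal control and to the exact satisfaction probability, with a condition that does not mention the graph. We stack three Bellman equations and compare actions lexicographically. On every finite Markov decision process with a B\"uchi objective, the resulting equation has exactly one solution with values in one fixed convex subset of $[0,1]^3$. For any discount factors in $(0,1)$, this solution contains the maximal satisfaction probability, and every greedy policy is optimal. The same holds for turn-based stochastic parity games with $k$ priorities, using $k+1$ components. We prove that both numbers, $3$ and $k+1$, are the least possible, even among nonlinear and discontinuous Bellman equations. We also show that no continuous equation on a closed convex set can do the same, and that no finite-dimensional equation works on all countable Markov chains.
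\end{abstract}

\section{Introduction}

Many tasks given to autonomous systems, such as patrolling a region while avoiding hazards, can be written in linear temporal logic (LTL) \citep{pnueli}. If the environment is a known finite Markov decision process (MDP), model checking finds a policy that maximizes the probability of completing the task \citep{baier}. It first searches the transition graph for recurrent components and then solves a reachability problem.

Reinforcement learning methods do not have this graph, and they work with a Bellman equation instead. A standard choice comes from the surrogate reward of \citet{bozkurt}, which discounts accepting states by $\gamma_B$ and other states by $\gamma$. Later works allow $\gamma=1$ \citep{voloshin,shao}. \citet{xuan} observed that the equation can then have many solutions. They proved that, for a fixed policy, the value function is the only solution that vanishes on the rejecting bottom strongly connected components (BSCCs). Dynamic programming for this equation was analyzed by \citet{xuandp}.

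Three other lines of work deal with spurious solutions. The first concerns reachability. \citet{xuanpi} evaluate a policy by fixing its undiscounted value at zero wherever a discounted value is zero, and they obtain exact policy iteration for co-safe LTL. \citet{certificates} certify reachability probabilities in MDPs by pairing a Bellman inequality with a ranking function. The second line treats general parity objectives. The strategy improvement methods of \citet{ch} and \citet{hahn}, and the value iteration of \citet{phalakarn}, supplement local updates with a global analysis of subgames. For Markov chains, \citet{kura} give lexicographic supermartingales that certify almost-sure satisfaction; these are inequalities, with many solutions. The third line attaches a discount factor to each priority and recovers the parity objective as the factors tend to one \citep{dhm,gimbert}. How close to one they must be depends on the model. More generally, \citet{akian} show that the fixed points of convex monotone nonexpansive maps, which include the Bellman operators of MDPs, are determined by their values on a critical graph.

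We give a single Bellman optimality equation that needs neither graph analysis nor a limit of discount factors. It carries three numbers per state: the surrogate value with $\gamma<1$, the surrogate value with $\gamma=1$, and the satisfaction probability. The numbers must lie in $[0,1]$, and if one of them equals $0$ or $1$, the next must equal it. Under this condition the solution exists, is unique, and yields optimal policies. The result contains the theorem of \citet{xuan} and extends to stochastic parity games. We then prove that it has the fewest components possible: a return that leaves $r$ priorities undiscounted needs exactly $r+1$.

Several ingredients are borrowed. Using a discounted value to locate the zeros of an undiscounted one is the idea of \citet{xuanpi}, and our two-component case is close to their method and to the certificates of \citet{certificates}. Lexicographic valuations appear in sensitive discount optimality \citep{veinott}, in deterministic parity games \citep{voge}, and in games with ranked objectives \citep{lexgames}. Our existence proof follows the iteration of \citet{hoffman}. To our knowledge, the new contributions are the uniqueness theorem for exact B\"uchi and parity values, the matching lower bound, and the two impossibility results in Theorem~\ref{thm:limits}. Related impossibility results are known for reductions to discounted rewards \citep{alur} and for learning from finitely many samples \citep{yang}. Ours concern the equation itself and do not assume contraction.

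\section{Preliminaries}

This section fixes the model and recalls the fact about end components that our proofs use.

\subsection{Markov Decision Processes and Stochastic Games}

\begin{definition}
A \emph{game} with $k\ge2$ priorities is a tuple $(S,S_{\max},S_{\min},A,P,c)$ where
\begin{itemize}\setlength{\itemsep}{0pt}
\item $S$ is a finite set of states, split into the states $S_{\max}$ of player Max and $S_{\min}$ of player Min,
\item $A(s)$ is a finite nonempty set of actions for each $s\in S$,
\item $P(s,a,\cdot)$ is a probability distribution on $S$ for each $a\in A(s)$,
\item $c:S\to\{1,\dots,k\}$ gives each state a priority.
\end{itemize}
An \emph{MDP} is a game with $S_{\min}=\emptyset$. A \emph{Markov chain} (MC) is an MDP with one action per state.
\end{definition}

A policy chooses actions at the states of its player. It may be randomized and may depend on the history. We call it \emph{memoryless} if it picks one fixed action at each state. Policies $\pi$ of Max and $\nu$ of Min and an initial state $s$ define a random path $\sigma=\sigma[0]\sigma[1]\cdots$, with expectation $\E^{\pi,\nu}_s$. Two memoryless policies induce an MC, whose transition matrix we denote by $P^{\pi,\nu}$.

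\subsection{LTL, B\"uchi and Parity Objectives}

Let $e(i)=1$ for even $i$ and $e(i)=0$ for odd $i$. The outcome of a path is $w(\sigma)=e(m)$, where $m$ is the largest priority that occurs infinitely often. Max wins if $w(\sigma)=1$, and Min wins otherwise.

The B\"uchi objective $\square\lozenge B$, which asks for infinitely many visits to $B\subseteq S$, is the case $k=2$ with $c=2$ on $B$ and $c=1$ elsewhere. Maximizing the probability of an LTL formula on a finite labeled MDP reduces to this case through the product with a suitable limit-deterministic B\"uchi automaton \citep{sickert}. Against an adversary one takes the product with a deterministic parity automaton, and $k$ may be larger. We work directly with the product.

\subsection{End Components}

\begin{definition}
An \emph{end component} is a nonempty set $C\subseteq S$ with nonempty action sets $A_C(s)\subseteq A(s)$, $s\in C$, such that these actions never leave $C$ and make $C$ strongly connected. Its \emph{top priority} is $\max_{s\in C}c(s)$. The end components of an MC are its BSCCs. For a B\"uchi objective, a BSCC is \emph{rejecting} if its top priority is $1$.
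\end{definition}

\begin{lemma}[\citealp{dealfaro}; see also \citealp{baier}, Chapter 10]\label{lem:ec}
Under any pair of policies, the state-action pairs that occur infinitely often form an end component with probability one.
\end{lemma}

\section{Problem Formulation}

Fix arbitrary discount factors $\gamma_1,\dots,\gamma_k\in(0,1)$; they may all be $1/2$. For each \emph{level} $j\in\{0,\dots,k\}$, we define a surrogate reward that discounts only the priorities above $j$:
\begin{equation}
\Gamma_j(s):=\begin{cases}\gamma_{c(s)}& c(s)>j\\ 1& c(s)\le j\end{cases},
\qquad R_j(s):=\big(1-\Gamma_j(s)\big)\,e(c(s)).
\end{equation}
Along a path, let $D_j^t:=\prod_{i<t}\Gamma_j(\sigma[i])$ and $D_j^\infty:=\lim_{t}D_j^t$. The return and the optimal value at level $j$ are
\begin{equation}\label{eq:return}
G_j(\sigma):=\sum_{t=0}^\infty D_j^tR_j(\sigma[t])+D_j^\infty w(\sigma),
\qquad V_j^*(s):=\sup_\pi\inf_\nu\E_s^{\pi,\nu}[G_j].
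\end{equation}
In particular, $G_k=w$, so $V_k^*$ is the exact optimal satisfaction probability.

For a B\"uchi objective, put $\gamma_2=\gamma_B$. At levels $0$ and $1$ the term $D_j^\infty w(\sigma)$ is always zero. Hence level $0$ is the surrogate reward of \citet{bozkurt} with $\gamma=\gamma_1<1$, and level $1$ is the same reward with $\gamma=1$. These are the two cases treated by \citet{xuan} for a fixed policy.

\begin{quote}
\textbf{Problem Formulation:} Given a level $r$, find a Bellman optimality equation and a condition on its solutions, with no reference to the transition graph, such that in every game exactly one solution meets the condition and this solution gives $V_r^*$. Determine how many numbers per state are needed.
\end{quote}

The next example, also used by \citet{xuanpi} for reachability, shows the difficulty that the choice of actions adds.

\begin{example}\label{ex}
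Take an MDP with states $s_1,s_2,s_3$ and $B=\{s_2\}$, where $s_2$ and $s_3$ are absorbing. At $s_1$, action $\alpha$ stays at $s_1$, and action $\beta$ moves to $s_2$ or $s_3$ with probability $1/2$ each. Even after we impose $u(s_2)=1$ and $u(s_3)=0$, the scalar optimality equation at level $1$ or $2$ reads
\[
u(s_1)=\max\{u(s_1),1/2\}.
\]
Every $u(s_1)\ge1/2$ solves it. Moreover, $\alpha$ is greedy for the correct value $1/2$, although it never leads to $B$.
\end{example}

\section{Overview of Main Results}

Fix $r\in\{0,\dots,k\}$ and index vectors in $\R^{r+1}$ by the levels $0,\dots,r$. We order them lexicographically, with the \emph{highest} level most significant. Thus $x\prec y$ if $x\ne y$ and $x_j<y_j$ at the largest $j$ where they differ. For $U:S\to\R^{r+1}$, let $Q_U(s,a)$ be the vector with components
\[
Q_U(s,a)_j:=R_j(s)+\Gamma_j(s)\sum_{s'\in S}P(s,a,s')\,U_j(s'),\qquad 0\le j\le r.
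\]
Our Bellman optimality equation is
\begin{equation}\label{eq:lex}
U(s)=\begin{cases}\lexmax_{a\in A(s)}Q_U(s,a)& s\in S_{\max}\\[2pt]
\lexmin_{a\in A(s)}Q_U(s,a)& s\in S_{\min}\end{cases}.
\end{equation}
A memoryless policy is \emph{greedy} for $U$ if its actions attain these extrema. The condition on solutions is that they take values in the convex set
\begin{equation}\label{eq:K}
K_r:=\big\{x\in[0,1]^{r+1}:\ \text{for all } j<r,\ \text{if } x_j\in\{0,1\}\text{ then }x_{j+1}=x_j\big\}.
\end{equation}
This set depends only on $r$.

\begin{theorem}\label{thm:main}
In every game, equation~\eqref{eq:lex} has exactly one solution $V:S\to K_r$. Its top component is $V_r=V_r^*$, and every policy that is greedy for $V$ is optimal for its player with respect to $G_r$. Moreover, for any solution $U:S\to\R^{r+1}$ of~\eqref{eq:lex}, the following are equivalent:
\begin{itemize}\setlength{\itemsep}{0pt}
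\item[i)] $U=V$;
\item[ii)] $U(s)\in K_r$ for all $s\in S$;
\item[iii)] for some pair of policies greedy for $U$, every BSCC of the induced MC, with top priority $m$, satisfies $U_j=e(m)$ on all its states for $m\le j\le r$.
\end{itemize}
\end{theorem}

For an MC with a B\"uchi objective and $r=1$, the two components of~\eqref{eq:lex} are the separate Bellman equations for $\gamma<1$ and $\gamma=1$. Condition iii) asks nothing of the first, and asks the second to vanish on the rejecting BSCCs. In this case the equivalence of i) and iii) is the theorem of \citet{xuan}. For an MDP and $r=2$, Theorem~\ref{thm:main} gives the maximal satisfaction probability of any LTL objective and a policy that attains it.

In Example~\ref{ex} with $r=1$, a value $U_1(s_1)>1/2$ makes $\alpha$ the greedy action. Then $U_0(s_1)=\gamma_1U_0(s_1)$, so $U_0(s_1)=0$ and $U(s_1)\notin K_1$. The solution in $K_1$ has $V(s_1)=(\gamma_1/2,1/2)$, and only $\beta$ is greedy for it.

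To show that Theorem~\ref{thm:main} is sharp, we allow any equation that computes a vector at each state from the expected next vectors.

\begin{definition}\label{def:scheme}
A \emph{Bellman scheme of dimension $d$} consists of a convex set $K\subseteq\R^d$ and arbitrary maps $F_{i,o,n}:K^n\to K$, one for each priority $i$, player $o$ and number of actions $n$. A \emph{solution} in a game is a function $U:S\to K$ such that
\[
U(s)=F_{c(s),o,n}\Big(\sum_{s'}P(s,a_1,s')U(s'),\ \dots,\ \sum_{s'}P(s,a_n,s')U(s')\Big)
\]
at every state $s$, where $o$ owns $s$ and $a_1,\dots,a_n$ are its actions. The scheme is \emph{well posed} on a class of games if it has exactly one solution in each of them. It \emph{computes level $r$} on that class if, in addition, a single function $g:K\to\R$ satisfies $g(U(s))=V_r^*(s)$ at all states of all these games.
\end{definition}

Neither the maps nor $g$ need be linear, monotone or continuous. By Theorem~\ref{thm:main} and Lemma~\ref{lem:K} below, \eqref{eq:lex} and~\eqref{eq:K} form a scheme of dimension $r+1$ that computes level $r$.

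\begin{theorem}\label{thm:dim}
For $1\le r\le k$, the least dimension of a Bellman scheme that computes level $r$ on all games with $k$ priorities is $r+1$. For $r=1$ and $r=2$, dimension $r+1$ is already necessary on finite MCs with B\"uchi objectives.
\end{theorem}

For $r\ge1$ the set $K_r$ is not closed, and Theorem~\ref{thm:main} assumes finitely many states. The last theorem explains both features. In a countable MC, a solution is required to have absolutely convergent expectations that lie in $K$.

\begin{theorem}\label{thm:limits}
Consider Bellman schemes of any finite dimension and MCs with B\"uchi objectives.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[a)] Suppose a scheme is well posed on finite MCs, its set $K$ is closed, and its maps are continuous. Then for every $\theta\in(0,1/2)$ there is a finite MC with states $s,s'$ such that
\[
U(s)=U(s'),\qquad \Pr(s\models\square\lozenge B)\ge1-\theta,\qquad \Pr(s'\models\lozenge B)\le\theta .
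\]
Hence no function of $U(s)$ approximates $V_1^*(s)$ or $V_2^*(s)$ with a uniform error below $1/2$.
\item[b)] No scheme computes level $1$ or level $2$ on all countable MCs.
\end{itemize}
\end{theorem}

\section{Methodology}

We prove Theorem~\ref{thm:main} first for fixed policies and then for optimal ones, and afterwards turn to Theorems~\ref{thm:dim} and~\ref{thm:limits}. The lemmas and propositions of this section are proved in the Appendix. We write $G=(G_0,\dots,G_r)$ and $V^{\pi,\nu}(s)=\E_s^{\pi,\nu}[G]$. We use throughout that $\preceq$ is a total order, and that it is preserved by finite nonnegative combinations and by diagonal matrices with positive diagonal entries.

\subsection{The case of fixed policies}

The set $K_r$ is chosen so that every policy has its value there.

\begin{lemma}\label{lem:K}
The set $K_r$ is convex, and for each state $s$ it is mapped into itself by $x\mapsto(R_j(s)+\Gamma_j(s)x_j)_{j\le r}$. For all policies, $V^{\pi,\nu}(s)\in K_r$.
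\end{lemma}

Under memoryless policies the levels do not interact, and each is determined by its values on the undiscounted BSCCs. For $k=2$ and $j\le1$, the following statement is due to \citet{xuan}.

\begin{proposition}\label{prop:chain}
Let $\pi,\nu$ be memoryless. Then $V_j^{\pi,\nu}$ is the only function $u:S\to\R$ that satisfies
\begin{equation}\label{eq:linear}
u(s)=R_j(s)+\Gamma_j(s)\,(P^{\pi,\nu}u)(s),\qquad s\in S,
\end{equation}
and equals $e(m)$ on every BSCC with top priority $m\le j$.
\end{proposition}

\subsection{The case of optimal policies}

When actions can be chosen, a player may stay forever in an end component that it loses, as $\alpha$ does in Example~\ref{ex}. The key step shows that a function with values in $K_r$ cannot hide this. If the top priority is $m$, the levels $m,\dots,r$ are undiscounted in the component, and the lexicographic inequalities turn out to be ties at these levels. The comparison therefore passes to level $m-1$. That level is discounted, which forces its value, and~\eqref{eq:K} carries the value back up.

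\begin{lemma}\label{lem:key}
Let $U:S\to K_r$, and let $(C,A_C)$ be an end component with top priority $m\le r$. Suppose that either
\begin{itemize}\setlength{\itemsep}{0pt}
\item $m$ is odd and $U(s)\preceq Q_U(s,a)$ for all $s\in C$, $a\in A_C(s)$, or
\item $m$ is even and $U(s)\succeq Q_U(s,a)$ for all $s\in C$, $a\in A_C(s)$.
\end{itemize}
Then $U_j=e(m)$ on $C$ for $m-1\le j\le r$.
\end{lemma}

With this lemma, one-step inequalities give bounds on the value of any policy.

\begin{proposition}\label{prop:compare}
Let $U:S\to K_r$. If the policies $\pi,\nu$ only use actions with $U(s)\preceq Q_U(s,a)$, then $U(s)\preceq V^{\pi,\nu}(s)$ for all $s$. The same holds with both inequalities reversed.
\end{proposition}

Existence follows from policy iteration. Given memoryless $\pi,\nu$ and $U=V^{\pi,\nu}$, call an action $a\in A(s)$ \emph{improving} if $s\in S_{\max}$ and $Q_U(s,a)\succ U(s)$, or if $s\in S_{\min}$ and $Q_U(s,a)\prec U(s)$.

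\begin{proposition}\label{prop:pi}
Start from any memoryless pair and repeat the following step. If Min has an improving action, switch to improving actions at some nonempty set of Min's states. Otherwise, if Max has one, do the same for Max. The process stops after finitely many steps, and the final $V^{\pi,\nu}$ solves~\eqref{eq:lex}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:pi} and Lemma~\ref{lem:K} give a solution $V:S\to K_r$. Let $U:S\to K_r$ be any solution, and let $\pi_U,\nu_U$ be greedy for it. The inequality $U(s)\preceq Q_U(s,a)$ holds for the actions of $\pi_U$ and for all actions of Min. The reverse inequality holds for the actions of $\nu_U$ and for all actions of Max. By Proposition~\ref{prop:compare},
\begin{equation}\label{eq:saddle}
V^{\pi,\nu_U}(s)\preceq U(s)\preceq V^{\pi_U,\nu}(s)\qquad\text{for all }\pi,\nu,s.
\end{equation}
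The top components show that $U_r=V_r^*$ and that $\pi_U,\nu_U$ are optimal. Applying~\eqref{eq:saddle} to both $U$ and $V$ gives $U\preceq V^{\pi_U,\nu_V}\preceq V$ and $V\preceq V^{\pi_V,\nu_U}\preceq U$ at every state. Thus $U=V$, which proves uniqueness and the equivalence of i) and ii).

By~\eqref{eq:saddle}, $V=V^{\pi_V,\nu_V}$, so i) implies iii) by Proposition~\ref{prop:chain}. Conversely, suppose iii) holds for a greedy pair $\pi,\nu$. Each $U_j$ solves~\eqref{eq:linear}, so $U=V^{\pi,\nu}$ by Proposition~\ref{prop:chain}. Lemma~\ref{lem:K} now gives ii).
\end{proof}

\begin{remark}
The evaluations in Proposition~\ref{prop:pi} need no graph search. At level $0$, equation~\eqref{eq:linear} has a unique solution. For $j\ge1$, a BSCC with top priority $m\le j$ has $V^{\pi,\nu}_{j-1}=e(m)$ by~\eqref{eq:return}. By Lemma~\ref{lem:K} and Proposition~\ref{prop:chain}, $V^{\pi,\nu}_j$ is therefore the only solution of~\eqref{eq:linear} that agrees with $V^{\pi,\nu}_{j-1}$ wherever the latter is $0$ or $1$. One evaluation consists of $r+1$ linear systems.
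\end{remark}

\subsection{The number of components}\label{sec:dim}

Fix a scheme that is well posed on one of the classes in Theorems~\ref{thm:dim} and~\ref{thm:limits}. States with a single action are assigned to Max, and we write $F_i$ for $F_{i,\mathrm{Max},1}$. The \emph{rejecting sink} and the \emph{accepting sink} are absorbing states of priority $1$ and $2$. Their solutions $u_0$ and $u_1$ are the unique fixed points of $F_1$ and $F_2$, respectively.

Let $X\subseteq K$ be the set of all vectors $U(s)$ that occur in solutions over the class. Given $x_1,\dots,x_n\in X$ and probabilities $\alpha_1,\dots,\alpha_n$, take disjoint games in which these vectors occur. Add a \emph{root} of priority $1$ with one action, which moves to the state carrying $x_i$ with probability $\alpha_i$. The solution is unchanged on the old states and equals $F_1(\sum_i\alpha_ix_i)$ at the root. This construction shows that $g$ cannot pack extra information into one real number.

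\begin{lemma}\label{lem:affine}
If the scheme computes a level $r\ge1$, then $g$ agrees on $X$ with a nonconstant affine function $\ell:\R^d\to\R$.
\end{lemma}

A scheme sees a transition distribution only through the mean of $U$. If the dimension is too small, we can change the distribution, and with it the recurrent behavior, while keeping every mean fixed.

\subsubsection{When the model is a Markov chain}

\begin{proposition}\label{prop:lowchain}
If a scheme computes level $r\in\{1,2\}$ on finite MCs with B\"uchi objectives, then $d\ge r+1$.
\end{proposition}

\subsubsection{When both players are present}

For larger $r$ we use nested end components, which the two players must leave in turn. Each layer adds a dimension to the affine hull of the solution.

\begin{proposition}\label{prop:lowgame}
If $2\le r\le k$ and a scheme computes level $r$ on all games with $k$ priorities, then $d\ge r+1$.
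\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:K} give a scheme of dimension $r+1$. Propositions~\ref{prop:lowchain} and~\ref{prop:lowgame} give the lower bounds.
\end{proof}

\subsection{Closed ranges and countable chains}

Consider a state of priority $1$ that moves to the accepting sink with probability $\varepsilon\in(0,1)$ and otherwise stays in place. Its solution $y_\varepsilon$ is the unique point of $K$ with $y_\varepsilon=F_1((1-\varepsilon)y_\varepsilon+\varepsilon u_1)$. This state satisfies the objective almost surely. Nevertheless, continuity and uniqueness force its vector toward that of the rejecting sink.

\begin{lemma}\label{lem:leak}
Under the assumptions of Theorem~\ref{thm:limits}a, $y_\varepsilon\to u_0$ as $\varepsilon\to0$.
\end{lemma}

On countable chains, a compactness argument produces a wrong solution without any continuity.

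\begin{lemma}\label{lem:ray}
Suppose a scheme computes level $r\in\{1,2\}$ on countable MCs with B\"uchi objectives. Let $X_1=\{x\in X:g(x)=1\}$ and $\varepsilon_n=2^{-n-1}$. Then there are $v_n\in X_1$ and $z_n\in\conv X_1$ with
\[
v_n=F_1\big((1-\varepsilon_n)v_{n+1}+\varepsilon_nz_n\big)\qquad\text{for all }n\ge1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
a) Pick $z$ in the relative interior of $\conv X$. By Lemma~\ref{lem:leak}, for small $\varepsilon$ the point $z'=z+\frac{1-\theta}{\theta}(u_0-y_\varepsilon)$ lies in $\conv X$. It satisfies
\[
(1-\theta)y_\varepsilon+\theta z'=(1-\theta)u_0+\theta z .
\]
Form an MC with two roots. The root $s$ moves with probability $1-\theta$ to the state carrying $y_\varepsilon$, and otherwise to finitely many states whose vectors have mean $z'$. The root $s'$ moves with probability $1-\theta$ to the rejecting sink, and otherwise to finitely many states whose vectors have mean $z$. Then $U(s)=U(s')$, and both probability bounds hold. The returns $G_1$ and $G_2$ equal $1$ on $\square\lozenge B$ and equal $0$ on paths that never visit $B$. So at both levels the values of $s$ and $s'$ differ by at least $1-2\theta$.

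b) Suppose such a scheme exists, and take $v_n,z_n$ from Lemma~\ref{lem:ray}. Build an MC with states $s_1,s_2,\dots$ of priority $1$. From $s_n$ it moves to $s_{n+1}$ with probability $1-\varepsilon_n$. Otherwise it moves to finitely many states, in separate chains, whose vectors have mean $z_n$. Setting $U(s_n)=v_n$ gives a solution, so $V_r^*(s_1)=g(v_1)=1$. However, the path $s_1s_2\cdots$ has return $0$ and probability at least $1-\sum_n\varepsilon_n=1/2$. This is a contradiction.
\end{proof}

\section{Conclusion}

The condition on rejecting BSCCs can be replaced by a fixed convex constraint on a vector of surrogate values. With this constraint, the lexicographic Bellman optimality equation has a unique solution in every finite MDP and turn-based game. The solution gives exact satisfaction probabilities and optimal policies for any discount factors in $(0,1)$, and no Bellman scheme does so with fewer components.

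These results concern exact solutions. We prove no convergence result for value iteration or sampled updates, and no polynomial bound on the number of policy iteration steps. For $r\ge3$ our lower bound uses both players, and we do not determine the least dimension for MDPs in that range.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:K}}

Let $Y$ be a random vector with values in $K_r$. If $j<r$ and $\E[Y_j]=b\in\{0,1\}$, then $Y_j=b$ almost surely. Hence $Y_{j+1}=b$ almost surely, and $\E[Y_{j+1}]=b$. So $\E[Y]\in K_r$. In particular, $K_r$ is convex.

Next, let $x\in K_r$ and $y_j=(1-\Gamma_j(s))e(c(s))+\Gamma_j(s)x_j\in[0,1]$. Suppose $j<r$ and $y_j=b\in\{0,1\}$. Since $\Gamma_j(s)>0$, we get $x_j=b$ and thus $x_{j+1}=b$. If $c(s)>j$, then also $e(c(s))=b$. If $c(s)\le j$, then $\Gamma_{j+1}(s)=1$. In both cases $y_{j+1}=b$, so $y\in K_r$.

For the last claim it suffices to show that $G(\sigma)\in K_r$ on every path. We can write
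\[
G_j(\sigma)=\sum_{t\ge0}(D_j^t-D_j^{t+1})\,e(c(\sigma[t]))+D_j^\infty w(\sigma).
\]
The weights are nonnegative and sum to one, so $G_j\in[0,1]$. The weight of time $t$ is positive exactly when $c(\sigma[t])>j$. Suppose $j<r$ and $G_j=b\in\{0,1\}$. Then $e(c(\sigma[t]))=b$ at all such times. If there are infinitely many of them, the largest recurring priority exceeds $j$, so $w(\sigma)=b$. If there are finitely many, then $D_j^\infty>0$, and again $w(\sigma)=b$. Every term with positive weight in $G_{j+1}$ therefore equals $b$, and $G_{j+1}=b$. \qed

\subsection*{Proof of Proposition~\ref{prop:chain}}

Deleting the first state of a path does not change $w$. Hence $G_j(\sigma)=R_j(\sigma[0])+\Gamma_j(\sigma[0])\,G_j(\sigma[1]\sigma[2]\cdots)$, and $V_j^{\pi,\nu}$ satisfies~\eqref{eq:linear} by the Markov property. A path that starts in a BSCC with top priority $m\le j$ is never discounted, and almost surely $G_j=w=e(m)$.

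Let $\Delta$ be the difference of two functions with the stated properties. Iterating~\eqref{eq:linear} gives $\Delta(s)=\E_s^{\pi,\nu}[D_j^t\,\Delta(\sigma[t])]$ for all $t$. Almost surely the path enters a BSCC and visits each of its states infinitely often. If the top priority of that BSCC exceeds $j$, then $D_j^t\to0$. Otherwise $\Delta$ vanishes on it. Bounded convergence gives $\Delta=0$. \qed

\subsection*{Proof of Lemma~\ref{lem:key}}

Choose uniformly from $A_C(s)$ at each $s\in C$. This gives an irreducible transition matrix $\bar P$ on $C$, with a stationary distribution $\xi$ that is positive at every state. For $s\in C$, put
\[
h_j(s):=R_j(s)+\Gamma_j(s)(\bar PU_j)(s)-U_j(s).
\]
For $j\ge m$ we have $R_j=0$ and $\Gamma_j=1$ on $C$, so
\begin{equation}\label{eq:stationary}
\sum_{s\in C}\xi(s)h_j(s)=0,\qquad m\le j\le r.
\end{equation}

Suppose $m$ is odd. Averaging the assumed inequalities gives $h(s)\succeq0$ on $C$. In particular $h_r\ge0$, and~\eqref{eq:stationary} forces $h_r=0$ on $C$. The lexicographic inequality then gives $h_{r-1}\ge0$. Continuing downward, we obtain $h_r=\dots=h_m=0$ and $h_{m-1}\ge0$. If $m$ is even, the same argument gives $h_{m-1}\le0$.

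The states of $C$ that are discounted at level $m-1$ are exactly those of priority $m$. Hence $R_{m-1}=(1-\Gamma_{m-1})e(m)$ on $C$. Put $f=U_{m-1}$ if $m$ is odd and $f=1-U_{m-1}$ if $m$ is even. In both cases $0\le f\le1$ and
\[
f(s)\le\Gamma_{m-1}(s)(\bar Pf)(s),\qquad s\in C.
\]
By iteration, $f(s)$ is at most the expectation of $D_{m-1}^t$ under $\bar P$, for every $t$. This chain almost surely visits priority $m$ infinitely often, so the expectation tends to zero. Thus $f=0$, that is, $U_{m-1}=e(m)$ on $C$. Since $U(s)\in K_r$, all higher components equal $e(m)$ as well. \qed

\subsection*{Proof of Proposition~\ref{prop:compare}}

Fix the initial state $s$, and define random vectors $M^t\in[0,1]^{r+1}$ by
\[
M_j^t:=\sum_{i<t}D_j^iR_j(\sigma[i])+D_j^tU_j(\sigma[t]).
\]
Given the history up to time $t$ and the action $a$ taken at that time, the expectation of $M_j^{t+1}-M_j^t$ is $D_j^t\big(Q_U(\sigma[t],a)_j-U_j(\sigma[t])\big)$. All $D_j^t$ are positive, so this vector is $\succeq0$. There are finitely many such histories. Therefore the vectors $\bar M^t:=\E_s^{\pi,\nu}[M^t]$ satisfy
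\begin{equation}\label{eq:monotone}
U(s)=\bar M^0\preceq\bar M^1\preceq\bar M^2\preceq\cdots.
\end{equation}

We claim that $\limsup_tM_j^t\le G_j$ almost surely, for each $j\le r$. By Lemma~\ref{lem:ec}, the recurring state-action pairs almost surely form an end component. Let $m$ be its top priority.
\begin{itemize}\setlength{\itemsep}{0pt}
\item If $m>j$, then $D_j^t\to0$, and $M_j^t\to G_j$.
\item If $m\le j$ and $m$ is even, then $U_j(\sigma[t])\le1=w(\sigma)$.
\item If $m\le j$ and $m$ is odd, then Lemma~\ref{lem:key} gives $U_j(\sigma[t])=0=w(\sigma)$ for all large $t$.
\end{itemize}
This proves the claim. Since $M_j^t$ is bounded, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\limsup_t\bar M_j^t\le V_j^{\pi,\nu}(s),\qquad 0\le j\le r.
\end{equation}

Lexicographic inequalities need not pass to limits, so we finish by components. If $\bar M^t$ is constant in $t$, then~\eqref{eq:fatou} gives $U_j(s)\le V_j^{\pi,\nu}(s)$ for all $j$. Otherwise, let $j$ be the largest level at which $\bar M_j^t$ is not constant. For $i>j$, \eqref{eq:fatou} gives $U_i(s)\le V_i^{\pi,\nu}(s)$. By~\eqref{eq:monotone}, the sequence $\bar M_j^t$ is nondecreasing. It is not constant, so $U_j(s)<V_j^{\pi,\nu}(s)$. In both cases $U(s)\preceq V^{\pi,\nu}(s)$.

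For the reversed statement, \eqref{eq:monotone} is reversed, and $\liminf_tM_j^t\ge G_j$ almost surely. Indeed, the case $m>j$ is unchanged. For odd $m\le j$ we have $U_j\ge0=w(\sigma)$. For even $m\le j$, Lemma~\ref{lem:key} gives $U_j(\sigma[t])=1=w(\sigma)$ for large $t$. The remaining steps hold with all inequalities reversed. \qed

\subsection*{Proof of Proposition~\ref{prop:pi}}

Let $U$ be the value of a memoryless pair. It takes values in $K_r$ by Lemma~\ref{lem:K}. By Proposition~\ref{prop:chain}, $U(s)=Q_U(s,a)$ for the action $a$ that the pair uses at $s$.

Suppose Min switches, and let $U'$ be the new value. All actions of the new pair satisfy $Q_U(s,a)\preceq U(s)$, so $U'\preceq U$ at every state by Proposition~\ref{prop:compare}. At a state switched to $a$,
\[
U'(s)=Q_{U'}(s,a)\preceq Q_U(s,a)\prec U(s).
\]
Hence no policy of Min repeats while $\pi$ is fixed. After finitely many steps we reach a value $W^\pi$ for which Min has no improving action. Proposition~\ref{prop:compare} gives $W^\pi\preceq V^{\pi,\nu}$ for all $\nu$. So $W^\pi$ is the pointwise lexicographic minimum of these values, and it depends only on $\pi$.

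Now suppose Max switches from $\pi$ to $\pi'$. The inequality $W^\pi(s)\preceq Q_{W^\pi}(s,a)$ holds for the actions of $\pi'$ and for all actions of Min. Proposition~\ref{prop:compare} gives $W^\pi\preceq W^{\pi'}$ at every state. At a state switched to $a$,
\[
W^{\pi'}(s)=Q_{W^{\pi'}}(s,a)\succeq Q_{W^\pi}(s,a)\succ W^\pi(s).
\]
Hence no policy of Max repeats, and the process stops. At that point neither player has an improving action, so the value solves~\eqref{eq:lex}. \qed

\subsection*{Proof of Lemma~\ref{lem:affine}}

At a level $r\ge1$, a root has no reward and no discount. Its value is therefore the average of the values of its successors; for games, this is the top component of~\eqref{eq:lex}. Thus
\[
g\Big(F_1\Big(\sum_i\alpha_ix_i\Big)\Big)=\sum_i\alpha_i\,g(x_i)
\]
for every finite convex combination of points of $X$. The right side consequently depends only on $\sum_i\alpha_ix_i$. Splitting coefficients into positive and negative parts, we see that $\sum_i\beta_i=0$ and $\sum_i\beta_ix_i=0$ imply $\sum_i\beta_ig(x_i)=0$. So $g|_X$ extends to an affine function on the affine hull of $X$, and then to $\R^d$. It is not constant, because $g(u_0)=0$ and $g(u_1)=1$. \qed

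\subsection*{Proof of Proposition~\ref{prop:lowchain}}

Let $r=1$ and suppose $d\le1$. Then the function $\ell$ of Lemma~\ref{lem:affine} is injective. A root that moves to the accepting sink has vector $F_1(u_1)$ and value $1$. Hence $F_1(u_1)=u_1$. The only fixed point of $F_1$ is $u_0\ne u_1$, a contradiction.

Let $r=2$ and suppose $d\le2$. Then $\{\ell=0\}$ is contained in a line. Take a state of priority $2$ that stays in place or moves to the rejecting sink, with probability $1/2$ each. Its vector $y$ satisfies
\[
y=F_2(x),\qquad x:=\tfrac12(y+u_0),\qquad \ell(y)=0.
\]
We have $y\ne u_0$, since otherwise $u_0$ would be a fixed point of $F_2$. A root with the same transitions has vector $y'=F_1(x)$, and $\ell(y')=0$. So $y'=u_0+\eta(y-u_0)$ for some $\eta\in\R$.

If $\eta<1/2$, then $x=\alpha y+(1-\alpha)y'$ with $\alpha=(1/2-\eta)/(1-\eta)\in(0,1)$. Consider the MC with two states, of priorities $2$ and $1$, in which both move to the first with probability $\alpha$ and to the second otherwise. The pair $(y,y')$ is its solution. Its satisfaction probability is $1$, which contradicts $\ell(y)=0$.

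If $\eta\ge1/2$, then $x=\alpha y'+(1-\alpha)u_0$ with $\alpha=1/(2\eta)\in(0,1]$. Consider a state of priority $1$ that stays in place with probability $\alpha$ and otherwise moves to the rejecting sink. Both $(y',u_0)$ and $(u_0,u_0)$ are solutions for this MC. Since $y'\ne u_0$, this contradicts uniqueness. \qed

\subsection*{Proof of Proposition~\ref{prop:lowgame}}

\emph{The game.} The states are the two sinks, a state $z$, states $p_1,\dots,p_r$, and states $q_1,\dots,q_{r-1}$. For $j<r$, let $C_j=\{p_1,q_1,\dots,p_j,q_j\}$ and let $\mu_j$ be the uniform distribution on $C_j$. Let $\mu_r$ be the point mass at $z$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The state $z$ has priority $1$ and moves to each sink with probability $1/2$.
\item The state $p_j$ has priority $j$ and one action. The state $p_1$ moves according to $\mu_1$, and $p_{j+1}$ moves according to $\mu_j$ for $1\le j<r$.
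\item The state $q_j$ has priority $1$ and two actions: \emph{stay}, which uses $\mu_j$, and \emph{leave}, which uses $\mu_{j+1}$. It belongs to the player who loses when the largest recurring priority is $j$.
\end{itemize}
All priorities are at most $r$, so $G_r=w$.

Consider an end component other than a sink, and let $i$ be the largest index such that one of its actions uses $\mu_i$. Since $z$ lies in no end component, $i<r$. The state set of an end component is the union of the supports of its actions, so here it is $C_i$. Thus the top priority is $i$, and the only action of the component at $q_i$ is \emph{stay}. We conclude:
\begin{quote}
$(*)$\quad The player who loses this component owns $q_i$ and plays \emph{stay} there.
\end{quote}
By $(*)$ and Lemma~\ref{lem:ec}, starting from any $p_j$ or $q_j$, a player who always leaves wins almost every path that avoids $z$. From $z$, each player wins with probability $1/2$. Both players can therefore guarantee $1/2$, and $V_r^*=1/2$ at every $p_j$ and $q_j$.

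\emph{The affine hulls.} Let $U$ be the solution of the scheme in this game. For $j<r$, let $L_j$ be the affine hull of $U(C_j)$. Let $L_r$ be the affine hull of $U(C_{r-1}\cup\{p_r\})$. By Lemma~\ref{lem:affine},
\[
L_1\subseteq L_2\subseteq\dots\subseteq L_r\subseteq\{\ell=1/2\},
\]
and the last set has dimension $d-1$. It suffices to show that $\dim L_1\ge1$ and that $U(p_{j+1})\notin L_j$ for $1\le j<r$. Then $\dim L_r\ge r$, so $d\ge r+1$.

If $L_1$ were a point, the equation at $p_1$ would read $U(p_1)=F_1(U(p_1))$. This gives $U(p_1)=u_0$, which contradicts $\ell(U(p_1))=1/2$.

Suppose $U(p_{j+1})\in L_j$. Write $U(p_{j+1})=\sum_{s\in C_j}\beta(s)U(s)$, where the real coefficients $\beta(s)$ sum to one. For small $\varepsilon>0$, define
\[
\mu'(p_{j+1})=\varepsilon,\qquad \mu'(s)=\mu_j(s)-\varepsilon\beta(s)\quad(s\in C_j).
\]
This is a probability distribution with support $C_j\cup\{p_{j+1}\}$, and $U$ has the same mean under $\mu'$ as under $\mu_j$. Replace $\mu_j$ by $\mu'$ in every action that uses it. Then $U$ is still a solution, so the value of $q_j$ in the new game is $g(U(q_j))=1/2$.

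In the new game, let the owner of $q_j$ stay at $q_j$ and leave at its other states. A path from $q_j$ remains in $C_j\cup\{p_{j+1}\}$ and uses only $\mu_1,\dots,\mu_{j-1},\mu'$. Consider the end component of its recurring pairs. If this component uses $\mu'$, its top priority is $j+1$, which the owner of $q_j$ wins. If not, it is an end component of the original game with $i<j$, and the owner of $q_j$ wins it by $(*)$. This player therefore wins almost surely against every policy. The value of $q_j$ is then $0$ or $1$, a contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:leak}}

We use the radial retraction argument of \citet{schaefer}. Fix $\rho>0$. The set $N=\{x\in K:|x-u_0|\le\rho\}$ is compact and convex. Put $H_\varepsilon(x)=F_1((1-\varepsilon)x+\varepsilon u_1)$. Compose $H_\varepsilon$ with the radial retraction onto the ball of radius $\rho$ about $u_0$. Since $K$ is convex and contains $u_0$, this gives a continuous map from $N$ to itself. By Brouwer's theorem, there are $x_\varepsilon\in N$ and $t_\varepsilon\in(0,1]$ with
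\[
x_\varepsilon=u_0+t_\varepsilon\big(H_\varepsilon(x_\varepsilon)-u_0\big),
\]
where $t_\varepsilon=1$ or $|x_\varepsilon-u_0|=\rho$. If $t_\varepsilon=1$, then $x_\varepsilon=y_\varepsilon$ by uniqueness, and $|y_\varepsilon-u_0|\le\rho$.

Suppose $|x_\varepsilon-u_0|=\rho$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which $x_\varepsilon\to x\in N$ and $t_\varepsilon\to t\in[0,1]$. By continuity, $x=tF_1(x)+(1-t)u_0$. So $y=F_1(x)$ satisfies
\[
y=F_1\big(ty+(1-t)u_0\big).
\]
This is the equation of a state of priority $1$ that stays in place with probability $t$ and otherwise moves to the rejecting sink. The vector $u_0$ also satisfies it, so $y=u_0$ by uniqueness. Then $x=u_0$, which contradicts $|x-u_0|=\rho$. Hence $|y_\varepsilon-u_0|\le\rho$ for all small $\varepsilon$. \qed

\subsection*{Proof of Lemma~\ref{lem:ray}}

First, $X$ is bounded. Otherwise, choose $x_n\in X$ with $|x_n|\ge2^n$, and take disjoint chains in which these vectors occur. Add a state that moves to the state carrying $x_n$ with probability $2^{-n}$. Any solution of this countable MC restricts to the unique solution on each of the chosen chains. The expectation at the new state then fails to converge absolutely, so no solution exists. This contradicts well-posedness.

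We have $u_1\in X_1$, and the root construction shows that $F_1$ maps $\conv X_1$ into $X_1$. Pick $z$ in the relative interior of $\conv X_1$. Choose $\rho>0$ such that every point of the affine hull of $X_1$ within distance $\rho$ of $z$ lies in $\conv X_1$. For integers $M,n\ge1$, define $x_{n,M}\in X_1$ by backward recursion:
\[
x_{n,M}=u_1\quad(n\ge M),\qquad x_{n,M}=F_1\big((1-\varepsilon_n)x_{n+1,M}+\varepsilon_nz\big)\quad(n<M).
\]
Since $X$ is bounded, a diagonal argument gives an infinite set of indices $M$ along which $x_{n,M}$ converges in $\R^d$ for every $n$. From this set choose $M_1<M_2<\cdots$ with $M_n>n$ and
\[
|x_{n+1,M_n}-x_{n+1,M}|\le\rho\,\varepsilon_n\qquad\text{for all }M\ge M_n\text{ in the set}.
\]
Put
\[
v_n=x_{n,M_n},\qquad z_n=z+\frac{1-\varepsilon_n}{\varepsilon_n}\big(x_{n+1,M_n}-x_{n+1,M_{n+1}}\big).
\]
Then $v_n\in X_1$, and $z_n\in\conv X_1$ by the choice of $\rho$. Finally,
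\[
(1-\varepsilon_n)v_{n+1}+\varepsilon_nz_n=(1-\varepsilon_n)x_{n+1,M_n}+\varepsilon_nz,
\]
and $F_1$ maps this point to $x_{n,M_n}=v_n$. \qed

\end{document}
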